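# Lot-sizing with Set-up Times: the Exponent is Quadratic in the Number of Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a machine processes a single item per period, and capacities and start-up times are stationary, the feasibility of a lot-sizing problem with $n$ items and $T$ periods can be decided by a dynamic program with $T^{O(n)}$ states. Vanderbeck, who gave this algorithm, left open whether the capacitated model with set-up times is also polynomial for fixed $n$. We show that it is, but that the exponent grows like $n^2$. For stationary capacity and set-up times, we give an algorithm with $T^{O(n^2)}$ states. Under the Exponential Time Hypothesis, no algorithm has exponent $o(n^2)$. Without any hypothesis, linear descriptions of the convex hull of feasible set-up patterns require size $T^{\Omega(n^2)}$ in the worst case. Both lower bounds hold, for $n$ large enough, when all set-up times equal any fixed rational fraction of the capacity strictly between $0$ and $1/2$. The same results hold for the model with at most one start-up per period, for any fixed rational fraction strictly between $0$ and $1$.

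&nbsp;

A plant makes a handful of products on one line and plans over a long horizon. Each set-up consumes line time, so the planner must first find out whether the orders can be met at all. This question is NP-complete when the number of products is arbitrary. With few products one hopes for a dynamic program, and what matters is how the degree of its running time grows with their number. We show that the answer changes as soon as two products may share a period.

There are $n$ items and $T\ge2$ periods, with demands $d^i_t\ge0$, a capacity $C$, and set-up times $0\le L^i\le C$. All data are rational, and quantities are measured in machine time. Throughout, *the capacity and set-up times do not depend on the period*. Let $x^i_t$, $s^i_t$ and $y^i_t$ denote production, closing stock and set-up. The *Capacitated Lot-sizing model with Set-up Times* ($CLST$) has constraints

$$s^i_{t-1}+x^i_t=d^i_t+s^i_t\qquad\forall i,t\tag{1}$$

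$$\sum_j (x^j_t+L^jy^j_t)\le C,\qquad x^i_t\le Cy^i_t\qquad\forall i,t\tag{2}$$

$$x^i_t,s^i_t\ge0,\qquad y^i_t\in\{0,1\},\qquad s^i_0=0\qquad\forall i,t.\tag{3}$$

In the *Proportional Lot-sizing model with Start-up Times* ($PLST$), set-ups carry over and each period contains at most one start-up. The vector $y_t$ now indicates the item for which the machine is set up at the end of period $t$, with $y_0$ given. Writing $z^i_t=\max\{0,y^i_t-y^i_{t-1}\}$, we replace (2) by

$$\sum_j y^j_t=1,\qquad \sum_j(x^j_t+L^jz^j_t)\le C,\qquad x^i_t\le C(y^i_{t-1}+y^i_t)\qquad\forall i,t.\tag{4}$$

In either model, $y$ is a *feasible pattern* if it extends to a solution. Let $Y$ be the convex hull of the feasible patterns. Its *extension complexity* $\mathrm{xc}(Y)$ is the least number of inequalities in a linear system, with any additional variables and equations, that projects onto $Y$.

Call a rational number $\rho$ *admissible* if $0<\rho<1/2$ in the case of $CLST$, and if $0<\rho<1$ in the case of $PLST$. For an integer $\gamma\ge1$, let $\mathcal I(\rho,n,\gamma)$ be the class of instances with $n$ items, integer data, $L^i=\rho C$ for all $i$, and $C\le T^\gamma$.

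We show that feasibility can be decided, and $Y$ described, with exponent $O(n^2)$ in $T$, whatever the size of the data. On $\mathcal I(\rho,n,\gamma)$, enumerating the stock vectors gives the alternative exponent $O(n\gamma)$. Our main result is that the better of these two methods is optimal up to a constant factor in the exponent. For admissible $\rho$ and large $n$, the worst-case exponent on $\mathcal I(\rho,n,\gamma)$ is

$$\Theta\big(n\min\{n,\gamma\}\big).$$

This holds for running time under the Exponential Time Hypothesis (ETH), and for $\mathrm{xc}(Y)$ unconditionally. After reviewing earlier work, we show how demands can make the machine execute a simple program (Section 2). We then prove the time bound (Section 3), give the algorithm (Section 4), and prove the bound on formulations (Section 5).

## 1 Literature

Trigeiro *et al* (1989) observe that feasibility for $CLST$ is NP-complete because it contains bin packing. Each object to be packed becomes an item, so the argument says nothing about fixed $n$. Bitran and Yanasse (1982) prove NP-hardness with two items, but for cost minimisation without set-up times, where feasibility is easy.

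The closest work is that of Vanderbeck (1997), who studies *single-mode* models, in which one item is processed per period. His multi-item dynamic program records two counters per item, and so decides feasibility with $T^{O(n)}$ states. His Table 3 lists the feasibility of stationary $CLST$ with fixed $n$ as open, and we know of no later resolution. He also proposes, after Wolsey (1997), to weaken the single-mode assumption to one start-up per period. This gives $PLST$, the model of Drexl and Haase (1995) with start-up times.

For one item, polynomial algorithms since Florian and Klein (1971) have relied on a short list of stock levels that contains an optimal trajectory. Mehiri *et al* (2026) give a general account of such lists. Our algorithm instead merges stock vectors that admit the same continuations, as in the minimisation of automata.

Cheng *et al* (2003) prove the strong NP-hardness of minimising maximum lateness with family set-up times, for an unbounded number of families. Jansen *et al* (2013) and Bringmann *et al* (2026) give ETH bounds for bin packing in terms of the number of bins, which here corresponds to the number of periods. None of these gives a superlinear exponent in the number of items.

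We borrow several standard devices. Grouping variables by colouring a conflict graph appears in Cygan *et al* (2017). Chains of inequalities along a grid appear in Marx and Sidiropoulos (2014), and the aggregation of equations in Bradley (1971). Section 5 uses lifted Tseitin contradictions, as do Göös *et al* (2018), together with a degree argument of Grigoriev (2001) and a theorem of Kothari *et al* (2017). The new element is a way to make $O(n)$ stock levels enforce the consistency of $n^2$ choices.

## 2 Modelling Issues

It is convenient to describe instances in an intermediate language. A *stock program* acts on registers that hold non-negative reals and are initially zero. It is a sequence of instructions of three kinds:

- $\mathrm{add}(i,a)$ adds the integer $a$, possibly negative, to register $i$;
- $\mathrm{pool}(i,j)$ replaces the contents of two distinct registers by any two non-negative reals with the same sum;
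- $\mathrm{test}(i_1\ge a_1\vee\dots\vee i_q\ge a_q)$ changes nothing. Here $2\le q\le7$, the registers are distinct, and the thresholds $a_l$ are non-negative integers.

A *run* is an execution in which no register becomes negative and every test has a true condition. The program is *$P$-bounded*, for an integer $P\ge1$, if all thresholds are at most $P$, the partial sums of the added constants lie in $[0,P]$, and their total is zero.

**Proposition 1** *For either model and each admissible $\rho$, there is an integer $\kappa$ with the following property. Every $P$-bounded program can be transformed in polynomial time into an instance with integer data, $C=\kappa P$ and $L^i=L=\rho C$. The instance has one item per register, at most $\kappa$ other items, and between $1$ and $\kappa$ periods per instruction. Each condition of each test has an associated set-up variable, its* marker, *such that:*

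*(i) every feasible pattern sets exactly one marker of each test to $1$, and there is a run in which all the marked conditions are true;*

*(ii) for every run, and every choice of one true condition in each test, some feasible pattern marks exactly the chosen conditions.*

Put $g=C-L$. We replace each instruction by a block of consecutive periods. Each block has an *intended plan*, and the following properties hold.

- Every item with a demand in the block has total demand greater than $P$ in it.
- The intended plan leaves no capacity idle, and uses the fewest set-ups (start-ups for $PLST$) with which all these items can be produced in the block.
- The intended plan changes the total stock by $a$ for $\mathrm{add}(i,a)$, and by zero otherwise.

These properties make every feasible plan tight. Suppose the total stock entering a block is at most the current partial sum of the added constants. It is then at most $P$, so every item demanded in the block must be produced there. Hence there are at least as many set-ups as intended, and total production is at most the intended amount. The supposition therefore passes to the next block. The last partial sum is zero and stocks are non-negative, so equality holds throughout. Thus

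$$\text{no capacity is idle, no block has an extra set-up, and the total stock between blocks is at most }P.\tag{5}$$

### 2.1 Blocks for the capacitated model

Choose $\kappa$ so that $L$ and $C/2$ are integers and $C-2L>2P$. Demands that we do not mention are zero.

For $\mathrm{add}(i,a)$, take one period with demand $g-a$ for $i$. By (5), only $i$ is set up, and it receives $g$.

For $\mathrm{pool}(i,j)$, take one period with demand $C/2-L$ for each of $i$ and $j$. By (5), these items share $C-2L$ and the sum of their stocks is unchanged. Any redistribution can be achieved, since it moves at most $P<C/2-L$ units.

For a test, take $q$ periods. Item $i_l$ has demand $a_l$ in period $q-1$ and $g-a_l$ in period $q$. By (5), each period is devoted to a different one of these items, so their stocks at the end of the block are unchanged. An order of the items is feasible exactly when the last one can meet its demand $a_l$ from stock. The markers are the set-up variables of period $q$. This proves Proposition 1 for $CLST$.

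### 2.2 Blocks for the model with one start-up per period

Here every start-up lets two items share a period, which might pool their stocks unintentionally. We keep the registers apart with additional items, called *separators*.

Fix an integer $\nu>(1-\rho)/\rho$, so that $g/\nu<L$. Choose $\kappa$ so that $L$ and $g/(2\nu)$ are integers, and both $g/2$ and $L-g/\nu$ exceed $2P$. Each block has an opening separator $u$ and a closing separator $u'$, and $u'$ opens the next block. The machine is initially set up for the first opening separator. The separators within a block are distinct, and $6\nu+2$ suffice in all.

The start-ups divide a block into *batches*. By (5), each item demanded in the block has exactly one batch, that batch is non-empty, and there are no other batches. Also, any set of items is produced in excess of its demand in the block by at most $P$. We show by induction over the blocks that separators have no stock between blocks and that each block performs its instruction.

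For $\mathrm{pool}(i,j)$, take three periods. The demands are $g$ for $u$ in the first, $g/2$ for each of $i,j$ in the second, and $g$ for $u'$ in the third. There are three start-ups, so each period has net capacity $g$. Item $u$ takes all of the first period. Both $i$ and $j$ must then be produced in the second, which excludes any other item, and $u'$ takes all of the third. Conversely, the order $u,i,j,u'$ achieves any redistribution.

For a test, take in succession:

1. one period, with demand $g$ for $u$;
2. $q-1$ *rounds* of $\nu+2$ periods. Each round has its own $\nu$ separators, each with demand $g+g/\nu$ in the last period of the round;
3. a *main period*, with demand $C-a_l$ for each $i_l$;
4. three periods, the last with demand $2C+g$ for $u'$.

In addition, each $i_l$ has demand $a_l$ in the period just before the main period. For $\mathrm{add}(i,a)$, use the same block with no rounds and no threshold demand, and with demand $C-a$ for $i$ in the main period.

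In the intended plan, $u$ is produced first, and a register is started up at the very end of that period. In each round, the current register takes the whole first period. The other $\nu+1$ periods have start-ups beginning at offsets $0,g/\nu,2g/\nu,\dots,g$. The first $\nu$ of these are for the separators, which each receive $g+g/\nu$, and the last is for the next register. The last register takes the main period, and $u'$ takes the remainder. The registers may come in any order, provided the last one meets its threshold from stock.

We now show that every feasible plan has this form. Call an item *fresh* if, at the beginning of a period, it has been started up but has produced nothing in the block. The first period contains a start-up, since otherwise $u$ would receive $C>g+P$. Item $u$ takes all the net capacity. The other item involved has a non-empty batch, so it is the incoming item, and it is fresh after this period.

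Suppose a round begins with a fresh item, and that the completed batches are those of $u$ and of one register and the $\nu$ separators for each earlier round. The batch of the fresh item is at most $g$ if the first period of the round has a start-up, and at least $C$ otherwise. A separator of any round needs a batch in

$$[\,g+g/\nu,\ g+g/\nu+P\,]\subset(g,C),$$

so the fresh item is not such a separator.

The $\nu$ separators of this round must therefore be started up and served within it, after the batch of the fresh item. They require time $\nu L+(\nu+1)g$, which leaves only $C+L<2C+g$. So the fresh item is not $u'$ either. It is thus a register. It needs at least $C-P>g$, and hence takes the whole first period.

If the other $\nu+1$ periods held only $\nu$ start-ups, this register and the separators would together receive $L>P$ more than their demands. So each of these periods has a start-up, and the separators take exactly the net capacity $(\nu+1)g$. The one further item that is started up produces nothing in the round. Its batch is non-empty, so it is started last and is fresh when the round ends. This completes the induction over the rounds.

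One register has produced nothing before the main period, so its threshold was met from stock. It needs at least $C-2P>g$ in the main period, and therefore receives $C$. The last three periods have net capacity $2C+g$, all of which $u'$ requires. Thus each register receives exactly $C$, and the separators end without stock. The markers are the set-up variables of the main period.

Replacing $\kappa$ by a multiple, so that it also bounds the number of separators and the block length, completes the proof of Proposition 1. ∎

## 3 Complexity Issues

We now write a program with $O(r)$ registers that checks an $r\times c$ array of choices, where $1\le c\le r$. A *sparse system* consists of variables with values in $\{0,\dots,W-1\}$, where $W\ge2$, and of $m$ constraints. Each constraint involves between one and three variables, and each variable occurs in between one and three constraints. Put

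$$b=\left\lceil \frac{9\lceil m/c\rceil}{r}\right\rceil,\qquad M=W^b,\qquad K=M^c.$$

**Proposition 2** *For every sparse system there is a $7rcK$-bounded program, with $4r+2c$ registers and $O((m+rc)M^3)$ instructions, that has a run if and only if the system has a solution.*

We first lay the system out in an array. Divide the constraints into $c$ *columns* of at most $\lceil m/c\rceil$ constraints each. A variable shares a column with fewer than $9\lceil m/c\rceil\le rb$ other variables. We can therefore colour the variables greedily with $rb$ colours, so that variables sharing a column have different colours. Divide the colours into $r$ *rows* of $b$ colours each.

The *cell* $(k,j)$ consists of the variables of row $k$ that occur in column $j$. It has at most $b$ variables. An integer $v_{kj}\in\{0,\dots,M-1\}$ assigns values to them through its digits in base $W$, any unused digits being ignored. Each constraint depends on at most three cells of its own column.

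All copies of a variable lie in one row, and they must agree. For each pair of consecutive copies, write the equation stating that their difference is zero. Row $k$ has fewer than $cb$ such equations. Number them $e=0,1,\dots$, multiply equation $e$ by $W^e$, and add. Collecting terms by cell gives

$$\sum_{j=1}^c w_{kj}(v_{kj})=0,\tag{6}$$

where the functions $w_{kj}$ are integer-valued and $|w_{kj}|<W^{cb}=K$. Each difference is smaller than $W$ in absolute value. Reducing repeatedly modulo $W$ shows that (6) holds if and only if all copies in row $k$ agree.

For each sign $\varepsilon\in\{+,-\}$, the program has a *memory* $R^\varepsilon_k$ and an *account* $A^\varepsilon_k$ for every row, and a *carrier* $H^\varepsilon_j$ for every column. Abbreviate

$$[k\ne v]\quad\text{for}\quad R_k^+\ge v+1\ \vee\ R_k^-\ge M-v.$$

Suppose that $R^+_k+R^-_k=M-1$. Then $[k\neq v]$ is false for $v=\lfloor R^+_k\rfloor$. If moreover $R^+_k$ is an integer, it is true for every other $v$. The program is as follows.

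1. Add $M-1$ to each $R^+_k$, add $2cK$ to each account, and add $K$ to each carrier.
2. For $j=1,\dots,c$:
   - (a) For each $k$, execute $\mathrm{pool}(R^+_k,R^-_k)$.
   - (b) For $k=1,\dots,r$ in this order, and for both signs, execute $\mathrm{pool}(A^\varepsilon_k,H^\varepsilon_j)$ and then, for each $v\in\{0,\dots,M-1\}$,
   $$\mathrm{test}\big([k\ne v]\ \vee\ H^\varepsilon_j\ge K+\varepsilon\,w_{kj}(v)\big).$$
   - (c) For each constraint of column $j$, let $k_1,\dots,k_p$ be the distinct rows of its variables. For each tuple $(v_1,\dots,v_p)$ of cell values that violates it, execute $\mathrm{test}([k_1\ne v_1]\vee\dots\vee[k_p\ne v_p])$.
3. Subtract $2cK$ from each account. For each $k$, pool $R_k^+$ with $R_k^-$ and subtract $M-1$ from $R_k^+$. For each sign, pool $H^\varepsilon_1$ with $H^\varepsilon_2,\dots,H^\varepsilon_c$ in turn and subtract $cK$ from $H^\varepsilon_1$.

Step 1 adds $r(M-1)+4rcK+2cK\le7rcK$ in total, and Step 3 removes the same amount. All thresholds lie in $[0,2K]$. So the program is $7rcK$-bounded, and it has the stated size.

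Consider any run. Let $v_{kj}=\lfloor R^+_k\rfloor$ after Step 2(a) of column $j$. By Step 2(c), these values satisfy every constraint. Let $h^\varepsilon_{kj}$ be the content of $H^\varepsilon_j$ just after it is pooled with $A^\varepsilon_k$, and put $h^\varepsilon_{0j}=K$. At the end of Step 2, account $A_k^\varepsilon$ holds

$$2cK+\sum_j\big(h^\varepsilon_{k-1,j}-h^\varepsilon_{kj}\big),\tag{7}$$

and Step 3 requires this to be at least $2cK$. Applying this to rows $1,\dots,k$ gives

$$\sum_jh^\varepsilon_{kj}\le\sum_jh^\varepsilon_{k-1,j}\le\dots\le\sum_jh^\varepsilon_{0j}=cK.$$

On the other hand, the tests of Step 2(b) give

$$\sum_jh^\varepsilon_{kj}\ge cK+\varepsilon\sum_jw_{kj}(v_{kj}).$$

The two signs together yield (6). The cell values therefore define a single assignment, and it solves the system.

Conversely, let $v_{kj}$ be cell values that encode a solution. In column $j$, choose $R^+_k=v_{kj}$ and $h^\varepsilon_{kj}=K+\varepsilon w_{kj}(v_{kj})\in[0,2K]$. All tests are passed. An account changes $c$ times, by at most $2K$ each time, so it stays non-negative. By (6), $\sum_j h^\varepsilon_{kj}=cK$ for every $k$. Hence (7) equals $2cK$, the carriers of each sign hold $cK$ in total, and Step 3 can be completed. ∎

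The order in Step 2(b) is what allows registers to be reused. A carrier may move stock from one account to another, but only towards a later row. The first $k$ accounts can therefore never recover a deficit from the others.

We now convert the program into an instance with exactly $n$ items. Take

$$r=\lfloor n/7\rfloor,\qquad c=\min\{r,\gamma\}.$$

For $n$ large enough in terms of $\rho$, we have $4r+2c+1+\kappa\le n$ and $r\ge n/8$. This leaves room for one spare register, which we use in Section 5. Append instructions $\mathrm{add}(\cdot,0)$, if necessary, until there are at least $7\kappa rcM$ instructions. Apply Proposition 1, and add items without demand to reach $n$. Then $C=7\kappa rcM^c\le T^c\le T^\gamma$. The instance thus belongs to $\mathcal I(\rho,n,\gamma)$, and

$$T=O\big((m+rc)M^3\big),\qquad rc\ge\tfrac1{64}\,n\min\{n,\gamma\}.\tag{8}$$

**Theorem 3** *Assume ETH. There is a constant $\alpha>0$ such that, for either model, every admissible $\rho$, every $n\ge n_0(\rho)$ and every integer $\gamma\ge1$, feasibility on $\mathcal I(\rho,n,\gamma)$ cannot be decided in time $O(T^{\alpha n\min\{n,\gamma\}})$.*

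ETH asserts that 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta_0N})$, for some $\delta_0>0$. By Impagliazzo *et al* (2001), the same then holds, with another constant, when $N$ is the number of clauses. The transformation of Tovey (1984) limits every variable to three occurrences, keeps at most three literals per clause, and increases the size linearly. Hence there is a $\delta>0$ such that sparse systems with $W=2$ cannot be solved in time $O(2^{\delta m})$.

Fix $\rho$, $n$ and $\gamma$, and let $m$ grow. Since $b\le 9m/(rc)+10$, we have $M^3=O(2^{27m/(rc)})$. All numbers have $O(m)$ bits. So both $T$ and the time to construct the instance are $O(2^{28m/(rc)})$. By (8), an algorithm with the stated running time would solve the system in time

$$O\big(2^{28m/(rc)}+2^{1792\,\alpha m}\big).$$

This is a contradiction if $\alpha=\delta/1792$ and $n_0$ is so large that $r\ge28/\delta$. ∎

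For fixed $n$ and $\gamma=n$, these instances have length $O(T\log T)$. Hence,

**Corollary 4** *Assume ETH, and let all set-up times equal $\rho C$ for a fixed admissible $\rho$. For neither model can feasibility be decided in time $F(n)\,\ell^{\,o(n^2)}$, where $\ell$ is the input length and $F$ is any function.*

The admissible ranges cannot be enlarged for $CLST$, nor extended to $\rho=1$ for $PLST$. In $CLST$ with $L=0$, it suffices to compare cumulative demand with cumulative capacity. With $C/2\le L<C$, only one item can be produced per period, and feasibility amounts to $\sum_i\lceil d^i_{1,t}/(C-L)\rceil\le t$ for all $t$, where $d^i_{a,t}=\sum_{\tau=a}^td^i_\tau$. With $L=C$, nothing can be produced in $CLST$, while $PLST$ becomes a single-mode model.

## 4 Solution Approach

We now return to arbitrary item-dependent set-up times, and show that the exponent of Theorem 3 is attained up to a constant factor.

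The *mode* $\mu$ of a period specifies the set $S(\mu)$ of items that may be produced and the set $Z(\mu)$ of items whose set-up time is incurred. In $CLST$, both are the set of items that are set up. In $PLST$, a mode is the pair $(i,j)$ of set-up states at the beginning and end of the period, with $S(\mu)=\{i,j\}$ and $Z(\mu)=\{j\}\setminus\{i\}$. We discard modes whose net capacity $C-\sum_{j\in Z(\mu)}L^j$ is negative.

Fix $t$ and modes $\mu_{t+1},\dots,\mu_T$. Say that a stock vector $s\ge0$ at the end of period $t$ *supports* these modes if the remaining demands can be met using them. This is a transportation problem, whose supplies are the stocks and the net capacities. By the max-flow min-cut theorem, it is feasible if and only if no set of demands exceeds the total supply that can reach it. Adding earlier demands of the same item to such a set does not enlarge that supply. Hence $s$ supports the modes if and only if

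$$\sum_{i\in I}s^i\ \ge\ \sum_{i\in I}d^i_{t+1,\tau_i}-\sum_{u\in U}\Big(C-\sum_{j\in Z(\mu_u)}L^j\Big)\tag{9}$$

for every non-empty set $I$ of items and all $\tau_i\in\{t+1,\dots,T\}$. Here $U$ is the set of periods $u>t$ such that $u\le\tau_i$ for some $i\in I\cap S(\mu_u)$.

Whatever the modes, stationarity implies that the boundary of (9) is one of the hyperplanes

$$\sum_{i\in I}s^i=\sum_{i\in I}d^i_{t+1,\tau_i}-a_0C+\sum_{j=1}^na_jL^j,\qquad a_0,\dots,a_n\in\{0,\dots,T\}.\tag{10}$$

Together with the coordinate hyperplanes, these number $N\le(T+1)^{2n+1}$.

Define a *region* at time $t$ to be a maximal set of points of $\mathbb R^n_+$ that have the same position (below, on or above) relative to each of these hyperplanes. *All points of a region support the same sequences of modes.* Inserting a hyperplane divides each region that it cuts into three. The maximum number $\phi(N,n)$ of position vectors in $\mathbb R^n$ therefore satisfies

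$$\phi(N,n)\le\phi(N-1,n)+2\phi(N-1,n-1).$$

By induction there are at most $(2N+1)^n=T^{O(n^2)}$ regions. They can be listed by inserting the hyperplanes one at a time and testing each candidate region by linear programming.

Build a layered network with a node $(t,F)$ for each region $F$ at time $t$. Draw an arc labelled $\mu$ from $(t-1,F)$ to $(t,F')$ if period $t$, in mode $\mu$, can take *some* stock vector in $F$ to *some* stock vector in $F'$. This is another linear programming test. For $PLST$, the nodes also record the set-up state, and the labels must agree with it. The source is the region $\{0\}$ at time $0$, with the given initial set-up in the case of $PLST$.

Every feasible plan traces a path from the source to layer $T$. For the converse, we claim that if a path leads from $(t,F)$ to layer $T$, then every point of $F$ supports its labels. This is trivial for $t=T$. Otherwise, the first arc takes some $s\in F$ to a point of the next region, and by induction that point supports the remaining labels. So $s$ supports the whole sequence, and hence so does every point of $F$.

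The paths from the source to layer $T$ therefore spell exactly the feasible patterns. The polytope of unit flows from the source to layer $T$ is the convex hull of these paths, so it projects onto $Y$, as in Martin *et al* (1990).

When the data are integers, each feasible transportation problem has an integer solution. We may then use the stock vectors in $\{0,\dots,TC\}^n$ as nodes instead of the regions. We have proved the following.

**Theorem 5** *In $CLST$ and $PLST$ with stationary capacity and set-up times, one can decide feasibility, and minimise a linear function of $y$ over the feasible patterns, in time $T^{O(n^2)}$ multiplied by a polynomial in the input length. Moreover, $\mathrm{xc}(Y)\le T^{O(n^2)}$. For integer data with $C\le T^\gamma$ and $\gamma\ge1$, both exponents can be replaced by $O(n\min\{n,\gamma\})$.*

Table 1 summarises the position for data of unrestricted size.

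| MODEL | Upper bound | Lower bound under ETH |
|---|---|---|
| single mode | $T^{O(n)}$ (Vanderbeck, 1997) | not studied here |
| one start-up per period | $T^{O(n^2)}$ | $T^{\Omega(n^2)}$ |
| capacitated | $T^{O(n^2)}$ | $T^{\Omega(n^2)}$ |

Table 1: Time to decide feasibility with stationary capacity and set-up times, up to factors polynomial in the input length.

## 5 Polyhedral Results

One might hope to replace the network of Section 4 by a much smaller linear formulation. We show that this is impossible, without any complexity assumption.

**Theorem 6** *There is a constant $\alpha'>0$ such that, for either model, every admissible $\rho$, every $n\ge n_0(\rho)$ and every integer $\gamma\ge1$, the class $\mathcal I(\rho,n,\gamma)$ contains instances with arbitrarily large $T$ for which*

$$\mathrm{xc}(Y)\ge T^{\alpha'n\min\{n,\gamma\}}.$$

We use two published results. First, any matrix of slacks of valid inequalities at points of $Y$ has non-negative rank at most $\mathrm{xc}(Y)+1$ (Yannakakis, 1991).

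For the second, let $f\ge0$ be a function on $\{\pm1\}^N$. Write $\deg f$ for its degree as a multilinear polynomial. Write $\deg_+f$ for the least $d$ such that $f$ is a sum of non-negative functions of at most $d$ coordinates each. For $p,p'\in\{0,1\}^\beta$, let $\psi(p,p')=(-1)^{p_1+p'_1+\sum_lp_lp'_l}$. For $\xi,\omega\in(\{0,1\}^\beta)^N$, let $\psi(\xi,\omega)\in\{\pm1\}^N$ be obtained componentwise. Kothari *et al* (2017, Theorem 1.7 of the arXiv version) prove that there are constants $c_1,c_2>0$ such that, if $f$ has mean $1$ and $\beta\ge c_2\log N$, then

$$\mathrm{rank}_+\big[f(\psi(\xi,\omega))\big]_{\xi,\omega}\ \ge\ 2^{\,c_1\beta\,(\deg_+(f+1/N)-8\deg f)}.\tag{11}$$

We begin by choosing $f$. Take $r$ and $c$ as in (8), and let $m$ be the even member of $\{rc-1,rc\}$. For an absolute constant $\eta>0$ and all large even $m$, there is a cubic graph on $m$ vertices in which the edge boundary satisfies $|\partial U|\ge\eta|U|$ whenever $|U|\le m/2$ (Bollobás, 1988). Let $E$ be its edge set and $N=|E|=3m/2$.

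Give the vertices signs $\sigma_u$ whose product is $-1$. For $\zeta\in\{\pm1\}^E$, write $\zeta_J=\prod_{e\in J}\zeta_e$, and similarly $\sigma_U=\prod_{u\in U}\sigma_u$. Call a vertex $u$ *violated* if $\zeta_{\partial\{u\}}\ne\sigma_u$. The number of violated vertices is

$$V(\zeta)=\sum_u\tfrac12\big(1-\sigma_u\zeta_{\partial\{u\}}\big).$$

Every edge has two ends, so $\prod_u\zeta_{\partial\{u\}}=1$ and $V\ge1$. Thus $f=(V-1)/(m/2-1)$ is non-negative, with mean $1$ and degree $3$. Also, $f+1/N$ is a positive multiple of $V-\theta$, where $\theta=1-(m/2-1)/N>0$.

We claim that $\deg_+(f+1/N)\ge\eta m/4$. Following Grigoriev (2001), define a linear functional $\Lambda$ by $\Lambda(\zeta_J)=\sigma_U$ if $J=\partial U$ with $|U|<m/2$, and by $\Lambda(\zeta_J)=0$ if there is no such $U$. The graph is connected, so $U$ is unique when it exists. Then $\Lambda(1)=1$ and $\Lambda(V)=0$, whence $\Lambda(V-\theta)<0$.

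Let $I\subseteq E$ with $|I|<\eta m/4$. The sets $U$ with $|U|<m/2$ and $\partial U\subseteq I$ all have fewer than $m/4$ vertices. They therefore form a group under symmetric difference. For $a\in\{\pm1\}^I$, the value of $\Lambda$ on the indicator that $\zeta$ agrees with $a$ on $I$ is

$$2^{-|I|}\sum_Ua_{\partial U}\,\sigma_U.$$

The sum is that of a character over this group, so it is non-negative. Hence $\Lambda$ is non-negative on every non-negative function of fewer than $\eta m/4$ coordinates, and the claim follows.

We now construct the instance. Take the sparse system with one variable $\xi_e\in\{0,1\}^\beta$ per edge, so that $W=2^\beta$. For each vertex it has one constraint, which involves the three incident edges and is always satisfied. Step 2(c) of the program is then empty. In its place, for each vertex $u$ of the column and *every* tuple $v=(v_1,\dots,v_p)$ of values of the cells containing its edges, insert

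$$\mathrm{test}\big([k_1\ne v_1]\vee\dots\vee[k_p\ne v_p]\vee D\ge0\big),$$

where $D$ is the spare register. These tests have at most seven conditions and never fail. The bounds (8) remain valid. Let $y_{u,v}$ be the marker of the condition $D\ge0$.

Given $\omega\in(\{0,1\}^\beta)^E$, let $B(\omega)$ be the set of pairs $(u,v)$ such that $u$ is violated by the signs $\psi(\xi_e,\omega_e)$, where the values $\xi_e$ on its three edges are read from $v$. We claim that

$$\sum_{(u,v)\in B(\omega)}y_{u,v}\ \ge\ 1\tag{12}$$

is valid for $Y$. By Proposition 1(i), a feasible pattern gives a run. By the proof of Proposition 2, the cell values of this run define a single assignment $\xi$. In the test for $u$ that corresponds to these cell values, only $D\ge0$ is true, so its marker is $1$. The left-hand side of (12) is therefore at least $V(\psi(\xi,\omega))\ge1$.

Conversely, for any assignment $\xi$, take the run constructed in the proof of Proposition 2, and choose the condition $D\ge0$ only when no other is true. Proposition 1(ii) gives a feasible pattern in which exactly one $y_{u,v}$ equals $1$ for each $u$. The slack of (12) at this pattern is

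$$V(\psi(\xi,\omega))-1=(m/2-1)\,f(\psi(\xi,\omega)).$$

It follows from (11) that, for large $\beta$,

$$\mathrm{xc}(Y)+1\ge2^{c_1\beta(\eta m/4-24)}.$$

Take $n_0$ so large that $\eta m/4-24>\eta rc/8$. Since $m\le rc$, we have $b\le9$. For large $\beta$, the padding and (8) then give $2^\beta\le T\le2^{28\beta}$. Hence $\mathrm{xc}(Y)\ge T^{c_1\eta rc/224}$ for all large $\beta$, and the second part of (8) completes the proof. ∎

## 6 Final Remarks

Vanderbeck's polynomial feasibility test extends to stationary models in which items share a period, but under ETH its linear exponent does not. Very little sharing is needed: our instances never produce more than two items in a period. For $CLST$, the blocks of Section 2.1 only need $L>0$, an even $C$, and $C-2L>2P$, so Theorems 3 and 6 also hold with unit set-up times in place of $L=\rho C$.

The restrictions of Theorem 5 cannot simply be dropped. With production costs, two items already make $CLST$ NP-hard (Bitran and Yanasse, 1982). With time-varying capacities, the same is true of feasibility. Given a PARTITION instance $a_1,\dots,a_T$, take $L>\max_ta_t$ and $C_t=L+a_t$, and let each of two items require $\frac12\sum_ta_t$ in the last period.

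Several questions remain. The constants in our lower bounds are small, and the best exponent for two or three items is unknown. Our instances use the capacity fully, and it would be useful to know the exponent when a fixed fraction of it is spare. Finally, our constructions need the capacity to grow with $T$, so they leave open the case of integer data with a capacity bounded by a constant.
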